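\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\ee}{\mathbb{E}}
\DeclareMathOperator{\mse}{MSE}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title[USVT with Unknown Noise Variance]{A Short Proof of the Error Bounds for USVT with Unknown Noise Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Azadkia bounded the mean squared error of the Gavish--Donoho estimator of the noise level of a matrix, and of the Universal Singular Value Thresholding (USVT) estimator built on it. We give a short, self-contained proof of both theorems. The two errors are bounded deterministically by the nuclear norm of the signal and one statistic of the noise, whose second moment we estimate directly. No rate of convergence to the Marchenko--Pastur law is quoted, and no bound on the largest singular value of the noise is needed. The noise only has to have a finite fourth moment.
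\end{abstract}
\maketitle

\section{Introduction}
Let $M$ be an unknown real $m\times n$ matrix of any rank, with $m\le n$. We observe $X=M+\sigma A$, where $A$ has i.i.d.\ centered entries of unit variance and the noise level $\sigma>0$ is also unknown. An estimator $\hat M$ is judged by
\[
\mse(\hat M):=\frac1{mn}\,\ee\|\hat M-M\|_F^2 .
\]

For matrices of low rank, this problem has been treated by spectral methods, as in \cite{KMO}, and by nuclear norm penalization, as in \cite{CP,KLT}. The USVT algorithm of Chatterjee \cite{Chatterjee} needs no rank condition, but its threshold requires the scale of the noise. Gavish and Donoho \cite{GD} read this scale off the median singular value of $X$ and proved that their estimator is consistent.

In 2018, Azadkia \cite{Azadkia} combined the two procedures and bounded both mean squared errors for sub-Gaussian noise. That proof, the only one we know, imports three results: a convergence rate of G\"otze and Tikhomirov \cite{GT04} for the Marchenko--Pastur law, a tail bound for the operator norm of $A$, and a perturbation lemma from \cite{Chatterjee}. It also needs fourth moment bounds for $\hat\sigma$ and $\hat M$ to handle an exceptional event.

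Here we prove the two theorems without importing any of these results and without the fourth moment bounds. There are two simplifications. First, we clip the singular values of the noise at $2\sigma\sqrt n$ and regard the excess as signal. The excess is controlled by the statistic that already controls the median, so a single probabilistic estimate serves both theorems. Second, that estimate follows from one exact resolvent identity, in which the error terms carry a factor that cancels the small denominator. The recursion over minors and the continuity argument of \cite{GT07} are then unnecessary.

The other ingredients are known. Medians are compared by Weyl's inequality as in \cite{Azadkia}, and retained singular values are counted as in \cite{Chatterjee}. The resolvent identity and its second order expansion belong to the method of Bai \cite{Bai} and G\"otze and Tikhomirov \cite{GT07,GT11}. Bounding its error terms by the imaginary part of the Stieltjes transform is standard for local laws \cite{EY}. The inversion step is Pleijel's \cite{Pleijel}, applied to random matrices in \cite{ES,Kaf}, and the concentration step is as in \cite{GL}. The convergence rate we obtain is no improvement on \cite{GT04,GT07,GT11}; its merit is its short proof.

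Section~\ref{sec:main} states the theorems. Section~\ref{sec:ex} shows by example that two small corrections to the statements in \cite{Azadkia} are unavoidable. Section~\ref{sec:proofs} proves the theorems and then the lemmas.

\section{Set up and Main Results}\label{sec:main}
Throughout, $1\le m\le n$, $\gamma=m/n$, and $X=M+\sigma A$ with $M$ deterministic. The entries of $A$ are i.i.d.\ with
\[
\ee A_{11}=0,\qquad \ee A_{11}^2=1,\qquad \kappa:=\ee A_{11}^4<\infty .
\]
This includes all sub-Gaussian noise. The letter $C$ denotes absolute constants. The constants $C_{\epsilon,\gamma}$ depend on $\epsilon$ and $\gamma$, and on the noise law only through $\kappa$. They remain bounded when $\gamma$ stays away from zero.

\subsection{Definitions and Notation}
The singular values of an $m\times n$ matrix $Z$ are $\lambda_1(Z)\ge\dots\ge\lambda_m(Z)$. Its operator, Frobenius and nuclear norms are $\|Z\|$, $\|Z\|_F$ and $\|Z\|_*$. We write $\med(Z)$ for any median of the singular values: at least half of them are $\ge\med(Z)$ and at least half are $\le\med(Z)$.

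Put $a=1-\sqrt\gamma$ and $b=1+\sqrt\gamma$. The \emph{Marchenko--Pastur law} has density
\[
\frac{\sqrt{(b^2-t)(t-a^2)}}{2\pi\gamma t},\qquad a^2<t<b^2 .
\]
Let $\mathbb F_\gamma$ be its distribution function and $\mu_\gamma$ its median. We use two classical integrals \cite[Chapter 3]{BS}: the mean of this law is $1$, and $S(\omega)=\int(t-\omega)^{-1}d\mathbb F_\gamma(t)$ satisfies
\begin{equation}\label{eq:MP}
\gamma\omega S^2+(\omega+\gamma-1)S+1=0,\qquad \omega\in\mathbb C\setminus[0,\infty).
\end{equation}

\begin{definition}
The signal size $\rho$ and the fluctuation scale $\delta$ are
\[
\rho:=\frac{\|M\|_*}{\sigma m\sqrt n},\qquad \delta:=\frac{\kappa\log(2m)}{\sqrt m}.
\]
\end{definition}

\subsection{Estimation of $\sigma$}
The estimator of \cite{GD} is $\hat\sigma=\med(X)/\sqrt{n\mu_\gamma}$.

\begin{theorem}\label{thm:sigma}
For all $m\le n$,
\begin{equation}\label{eq:sigma1}
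\ee(\hat\sigma-\sigma)^2\le\frac{\sigma^2}{\mu_\gamma}\big(2\rho+C\sqrt\rho+C\delta\big)^2 .
\end{equation}
In particular, if $m^2>2n$, then for every $\epsilon>0$,
\begin{equation}\label{eq:sigma2}
\ee(\hat\sigma-\sigma)^2\le\frac{2\|M\|_*^2}{\mu_\gamma n^2}+\frac{\sigma^2C_{\epsilon,\gamma}}{\mu_\gamma n^{1-\epsilon}} .
\end{equation}
\end{theorem}

Inequality \eqref{eq:sigma2} is the bound of \cite[Theorem 2.2]{Azadkia}, without its further term $\sigma^2C_\gamma/(\mu_\gamma n)$. No condition on $m$ is stated there, but the proof uses the singular value of index $m/2-\lfloor\sqrt n\rfloor$ and so requires $m^2>4n$. Section~\ref{sec:ex} shows that our weaker condition is essentially necessary.

\subsection{Modified USVT estimator of $M$}
Fix $\eta\in(0,1]$ and a singular value decomposition $X=\sum_i\lambda_i(X)u_iv_i^T$. The estimator of \cite{Azadkia} is
\[
\hat M=\sum_{i:\ \lambda_i(X)\ge(2+\eta)\hat\sigma\sqrt n}\lambda_i(X)u_iv_i^T .
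\]

\begin{theorem}\label{thm:M}
For all $m\le n$,
\begin{equation}\label{eq:M1}
\mse(\hat M)\le\frac{C\sigma^2}{\eta}\big(\sqrt\rho+\rho^2+\delta+\delta^2\big).
\end{equation}
In particular, for every $\epsilon>0$, $\mse(\hat M)$ is at most
\begin{equation}\label{eq:M2}
(2+\eta)^2\sigma^2\Big(1+\frac{\|M\|_*^4}{\sigma^4\mu_\gamma^2n^4}\Big)^{1/2}
\max\bigg\{\sqrt{\frac{C_{\epsilon,\gamma}}{\mu_\gamma\eta^2n^{1-\epsilon}}},\ \sqrt{\frac{\|M\|_*^2}{n^2\sigma^2\eta^2\mu_\gamma}}\bigg\}.
\end{equation}
\end{theorem}

The bound \eqref{eq:M2} is that of \cite[Theorem 2.3]{Azadkia}, with the unspecified constants there taken to be $C_0=0$ and $C_1=C_2=1$. That theorem is printed with $C_{\epsilon,\gamma}\sigma$ in place of $C_{\epsilon,\gamma}$. The extra $\sigma$ is a misprint: it first appears in the last display of its proof, and it makes the statement false (Section~\ref{sec:ex}).

For fixed $\sigma$ and $\gamma$, the bounds \eqref{eq:sigma1} and \eqref{eq:M1} tend to zero as soon as $\|M\|_*=o(n^{3/2})$, whereas \eqref{eq:sigma2} and \eqref{eq:M2} need $\|M\|_*=o(n)$.

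\section{Examples}\label{sec:ex}
\emph{The condition on $m$.} Fix $m<\sqrt{2n}-2$ and put $k=\lfloor m/2\rfloor+1$, so that $2k^2<n$. Let $M$ have $k$ singular values equal to $T$ and the rest zero. Then $\med(X)\ge\lambda_k(X)\ge T-\sigma\|A\|$. As $T\to\infty$, the left side of \eqref{eq:sigma2} is at least $(1-o(1))T^2/(n\mu_\gamma)$, while the right side is $(2k^2/n)\,T^2/(n\mu_\gamma)+O(1)$. So \eqref{eq:sigma2} fails, whatever term independent of $M$ is added to it.

\emph{The factor $\sigma$.} Fix $n\ge m\ge3$, and let $M=0$ and $A$ be Gaussian. Then $\hat M/\sigma$ depends only on $A$, and it is nonzero when $A$ is close enough to a given matrix of rank one. Hence $\mse(\hat M)=c\sigma^2$ with $c>0$ independent of $\sigma$. With $C_{\epsilon,\gamma}\sigma$ in \eqref{eq:M2}, the bound would be $O(\sigma^{5/2})$, which fails as $\sigma\to0$.

\section{Proofs}\label{sec:proofs}
Constants may change from one occurrence to the next. Divide $X$, $M$, $\sigma A$ and $\hat M$ by $\sigma\sqrt n$, and call the results $Y$, $B$, $W$ and $\hat B$. With $q=\sqrt{\mu_\gamma}$,
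\[
Y=B+W,\qquad W=A/\sqrt n,\qquad \|B\|_*=m\rho,\qquad \hat\sigma/\sigma=\med(Y)/q .
\]
For $x\ge0$ let
\[
N_Z(x)=\frac1m\#\{i:\lambda_i(Z)>x\},\qquad N(x)=1-\mathbb F_\gamma(x^2).
\]
Weyl's inequality $\lambda_{i+j+1}(Z+Z')\le\lambda_{i+1}(Z)+\lambda_{j+1}(Z')$, valid for $i,j\ge 0$ and $i+j<m$ \cite[Theorem 3.3.16]{HJ}, and Markov's inequality give
\begin{equation}\label{eq:weyl}
N_{Z+Z'}(x+t)\le N_Z(x)+N_{Z'}(t)\le N_Z(x)+\frac{\|Z'\|_*}{mt},\qquad t>0.
\end{equation}
The noise enters the proofs of the theorems only through
\[
D:=\Delta+\Big|\frac{\|W\|_F^2}{m}-1\Big|,\qquad\text{where }\Delta:=\sup_{x\ge0}|N_W(x)-N(x)|>0 .
\]
Lemma~\ref{lem:D} below shows that $\ee D^2\le C\delta^2$. Lemma~\ref{lem:median} is the calculus fact that
\begin{equation}\label{eq:slope}
\tfrac34\le q\le\tfrac54,\qquad N(q+t)\le\tfrac12-\tfrac t4,\quad N(q-t)\ge\tfrac12+\tfrac t4\quad(0\le t\le\tfrac14).
\end{equation}
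To pass to the forms \eqref{eq:sigma2} and \eqref{eq:M2}, we write $\rho=Lh$ with $L=\|M\|_*/(\sigma n)$ and $h=\sqrt n/m=1/(\gamma\sqrt n)$.

\subsection{Proof of Theorem~\ref{thm:sigma}}
\begin{proof}
Let $t=5(\sqrt\rho+D)$, so that $\Delta+\rho/t\le t/5$. If $t\le1/4$, then by \eqref{eq:weyl} and \eqref{eq:slope},
\begin{align*}
N_Y(q+2t)&\le N_W(q+t)+\rho/t\le\tfrac12-\tfrac t4+\tfrac t5<\tfrac12,\\
N_Y(q-2t)&\ge N_W(q-t)-\rho/t\ge\tfrac12+\tfrac t4-\tfrac t5>\tfrac12,
\end{align*}
so $|\med(Y)-q|\le2t$. If $t>1/4$, then $0\le q\le 9t$ and
\[
0\le\med(Y)\le\frac{2\|Y\|_*}{m}\le2\rho+\frac{2\|W\|_F}{\sqrt m}\le2\rho+2+D\le2\rho+9t .
\]
In both cases,
\begin{equation}\label{eq:det1}
q\,|\hat\sigma/\sigma-1|\le2\rho+45(\sqrt\rho+D).
\end{equation}
Taking $L^2$ norms and using Lemma~\ref{lem:D} proves \eqref{eq:sigma1}.

If $m^2>2n$, then $h^{-2}\ge\max\{\gamma^2n,\,2+1/n\}\ge2+\gamma^2/3$. Thus $2h\le(1-2\alpha)\sqrt2$ for some $\alpha\in(0,1/2)$ depending only on $\gamma$. The AM--GM inequality for $\sqrt{Lh}$ gives
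\[
2\rho+C\sqrt\rho+C\delta\le(1-\alpha)\sqrt2\,L+C(h/\alpha+\delta).
\]
By convexity, the square of the right side is at most
\[
2L^2+C(h/\alpha+\delta)^2/\alpha\le2L^2+C_{\epsilon,\gamma}n^{\epsilon-1}.
\]
This proves \eqref{eq:sigma2}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:M}}
\begin{proof}
Let $s_i=\lambda_i(W)$. Write $W=W_0+R$, where $W_0$ and $R$ have the singular vectors of $W$ and the singular values $\min(s_i,2)$ and $(s_i-2)_+$. The Marchenko--Pastur law has mean $1$ and $b\le2$, so $\int_0^22xN(x)\,dx=1$. Hence
\[
\frac1m\sum_i(s_i^2-4)_+=\frac{\|W\|_F^2}{m}-\int_0^22xN_W(x)\,dx\le4D .
\]
Both $(s-2)_+$ and its square are at most $(s^2-4)_+$, so $\|R\|_*$ and $\|R\|_F^2$ are at most $4mD$. With $B'=B+R$ and $\rho'=\rho+4D$, we therefore have
\[
Y=B'+W_0,\qquad\|W_0\|\le2,\qquad\|B'\|_*\le m\rho' .
\]

Let $\beta=|\hat\sigma/\sigma-1|$, let $\tau=(2+\eta)\hat\sigma/\sigma$ be the threshold, and let $k$ be the number of retained singular values. If $\beta<\eta/6$, then $\tau>2+\eta/2$, and \eqref{eq:weyl} gives $k/m\le N_Y(2+\eta/2)\le2\rho'/\eta$. Otherwise $k/m\le1\le6\beta/\eta$. So in all cases $k/m\le(2\rho'+6\beta)/\eta$.

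Let $P$ be the orthogonal projection onto the span of the retained left singular vectors. Then $\hat B=PY$, so
\[
\hat B-B'=W_0-(I-P)Y=PW_0-(I-P)B' .
\]
The middle expression has operator norm at most $2+\tau\le5+3\beta$. The last has nuclear norm at most $2k+m\rho'$. Since $\|Z\|_F^2\le\|Z\|\|Z\|_*$,
\begin{align*}
\frac1m\|\hat B-B\|_F^2&\le\frac2m\|\hat B-B'\|_F^2+\frac2m\|R\|_F^2\\
&\le2(5+3\beta)\Big(\frac{2k}m+\rho'\Big)+8D\le\frac C\eta(1+\beta)(\rho+D+\beta).
\end{align*}
By \eqref{eq:det1}, $\beta\le C(\rho+\sqrt\rho+D)$. As $\rho\le\sqrt\rho+\rho^2$, it follows that
\[
\frac{\|\hat M-M\|_F^2}{mn\sigma^2}=\frac1m\|\hat B-B\|_F^2\le\frac C\eta\big(\sqrt\rho+\rho^2+D+D^2\big).
\]
Taking expectations and using Lemma~\ref{lem:D} proves \eqref{eq:M1}.

By Young's inequality for $\sqrt{Lh}$ and $L^2h^2$, the right side of \eqref{eq:M1} is at most
\[
\frac{\sigma^2}\eta\Big(\frac{L+L^3}2+C(h+h^6+\delta+\delta^2)\Big)
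\le\frac{2\sigma^2}\eta\max\Big\{L,\ L^3,\ \sqrt{C_{\epsilon,\gamma}n^{\epsilon-1}}\Big\}.
\]
This is at most \eqref{eq:M2}, because $(2+\eta)^2\ge4$ and both $q$ and $q^3$ are less than $2$.
\end{proof}

\subsection{Proofs of the lemmas}
The function $N$ is the tail of the probability density
\[
f(x)=\frac{\sqrt{(b^2-x^2)(x^2-a^2)}}{\pi\gamma x}=\frac{\sqrt{4\gamma-(x-ab/x)^2}}{\pi\gamma},\qquad a<x<b,
\]
whose median is $q$.

\begin{lemma}\label{lem:median}
The inequalities \eqref{eq:slope} hold.
\end{lemma}
\begin{proof}
Since $f\le2/(\pi\sqrt\gamma)$, both $q-a$ and $b-q$ are at least $3\sqrt\gamma/4$. Thus $|q-1|\le\sqrt\gamma/4$. If $|x-1|\le\sqrt\gamma/2$, then $(b-x)(x-a)\ge3\gamma/4$ and $(b+x)(x+a)\ge x^2$, so $f(x)\ge1/(4\sqrt\gamma)$. For $t\le1/4$, each of $[q-t\sqrt\gamma,q]$ and $[q,q+t\sqrt\gamma]$ therefore has mass at least $t/4$. The claim follows as $\gamma\le1$.
\end{proof}

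For $z=x+iy$ with $y>0$, and $s\ge0$, put
\[
\phi_z(s)=\frac z{s^2-z^2}=\frac12\Big(\frac1{s-z}+\frac1{-s-z}\Big).
\]
The second form shows that
\begin{equation}\label{eq:phi}
\im\phi_z\ge y|\phi_z|^2,\qquad\int_0^\infty|\phi_z'(s)|\,ds\le\frac12\int_{\mathbb R}\frac{ds}{|s-z|^2}\le\frac2y .
\end{equation}
We compare the two Stieltjes transforms
\[
g(z)=\frac1m\sum_{j=1}^m\phi_z(\lambda_j(W)),\qquad g_0(z)=\int_a^b\phi_z(s)f(s)\,ds=zS(z^2).
\]

\begin{lemma}\label{lem:g}
Let $a\le x\le b$ and $y\ge n^{-1/2}$. Then
\[
\ee|g(z)-g_0(z)|\le\frac{C\kappa}{\sqrt n\,y\max(y,\sqrt\gamma)} .
\]
If also $y\le\sqrt\gamma$, then $1/5\le\sqrt\gamma\,|g_0(z)|\le5$.
\end{lemma}
\begin{proof}
Let $\zeta=z-(1-\gamma)/z$. By \eqref{eq:MP}, $\gamma g_0^2+\zeta g_0+1=0$, so $p=\sqrt\gamma\,g_0$ satisfies $p+1/p=-\zeta/\sqrt\gamma$. Since $\zeta=(z-a)+(a/z)(z-b)$ and $a\le|z|$, we have $|\zeta|\le2\sqrt\gamma+2y$. For $y\le\sqrt\gamma$ this gives $|p+1/p|\le4$, which proves the second claim.

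\emph{The identity.} Let $r_1^T,\dots,r_m^T$ be the rows of $W$, and define
\begin{align*}
Q&=z(W^TW-z^2I)^{-1}, & w&=z+\tfrac1n\tr Q=\zeta+\gamma g,\\
Q_j&=z(W^TW-r_jr_j^T-z^2I)^{-1}, & w_j&=z+r_j^TQ_jr_j .
\end{align*}
Both $Q$ and $Q_j$ are diagonal in real orthonormal bases, and their eigenvalues are values of $\phi_z$. So $\im w\ge y$ and $\im w_j\ge y$. By the Sherman--Morrison formula, $r_j^TQr_j=z(w_j-z)/w_j$. The $j$th diagonal entry of
\[
z(WW^T-z^2I)^{-1}=z^{-2}WQW^T-z^{-1}I
\]
is therefore $-1/w_j$, and taking the trace gives $g=-\frac1m\sum_j1/w_j$. Put $\xi_j=w_j-w$. The quadratic equation for $g_0$ now yields
\[
(g-g_0)(w+\gamma g_0)=1+gw=\frac1m\sum_j\frac{\xi_j}{w_j}.
\]
Multiplying by $w=w_j-\xi_j$, we obtain
\begin{equation}\label{eq:identity}
(g-g_0)\,w\,(w+\gamma g_0)=\frac1m\sum_j\Big(\xi_j-\frac{\xi_j^2}{w_j}\Big).
\end{equation}

\emph{The cancellation.} Let $\theta_j=|\xi_j|/\sqrt{y\im w}$. As $y\le\im w$ and $y\le|w_j|$, the $j$th summand in \eqref{eq:identity} has modulus at most $(\theta_j+\theta_j^2)\im w$. On the left, both $|w|$ and $|w+\gamma g_0|$ are at least $\im w\ge y$. The larger of them is also at least $\gamma|g_0|/2$, so by the second claim it is at least $\max(y,\sqrt\gamma)/10$. The factor $\im w$ cancels, leaving
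\begin{equation}\label{eq:cancel}
|g-g_0|\le\frac{10}{\max(y,\sqrt\gamma)}\cdot\frac1m\sum_j(\theta_j+\theta_j^2).
\end{equation}

\emph{The variance.} Let $\ee_j$ denote expectation over $r_j$, which is independent of $Q_j$, and put $\tilde w_j=\ee_jw_j=z+\frac1n\tr Q_j$. Expanding the square and using \eqref{eq:phi},
\begin{align*}
\ee_j|w_j-\tilde w_j|^2&=\frac{\kappa-1}{n^2}\sum_k|(Q_j)_{kk}|^2+\frac2{n^2}\sum_{k\ne l}|(Q_j)_{kl}|^2\\
&\le\frac{2\kappa}{n^2}\|Q_j\|_F^2\le\frac{2\kappa\im\tilde w_j}{ny}.
\end{align*}
The eigenvalues of $W^TW$ and $W^TW-r_jr_j^T$ interlace, so $|\tr Q-\tr Q_j|$ is at most the total variation of $\phi_z$. By \eqref{eq:phi}, $|w-\tilde w_j|\le2/(ny)\le2y$, and in particular $\im\tilde w_j\le3\im w$. Therefore
\[
\ee\theta_j^2\le6\,\ee\frac{|w_j-\tilde w_j|^2}{y\im\tilde w_j}+\frac8{n^2y^4}\le\frac{20\kappa}{ny^2}.
\]
Since $\kappa\ge1$ and $\sqrt n\,y\ge1$, we get $\ee(\theta_j+\theta_j^2)\le25\kappa/(\sqrt n\,y)$. Insert this in \eqref{eq:cancel}.
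\end{proof}

\begin{lemma}\label{lem:D}
For all $m\le n$ we have $\ee D^2\le C\delta^2$.
\end{lemma}
\begin{proof}
We begin with Pleijel's inversion inequality. Let $y_0=n^{-1/2}\le\sqrt\gamma$ and set $\sgn0=-1$. For every real $d$,
\begin{equation}\label{eq:pleijel}
\bigg|\frac\pi2\sgn d-\int_{y_0}^\infty\re\frac1{d-iy}\,dy-\re\frac{y_0}{d-iy_0}\bigg|\le\pi\im\frac{y_0}{d-iy_0}.
\end{equation}
For $d=0$ this reads $\pi/2\le\pi$. Otherwise put $\psi=\arctan(y_0/|d|)$. The left side is $\psi-\sin\psi\cos\psi=\int_0^\psi2\sin^2t\,dt$, which is at most the right side $\pi\sin^2\psi$.

Fix $x\in[a,b]$ and put $z_0=x+iy_0$. For $s\ge0$, averaging \eqref{eq:pleijel} over $d=s-x$ and $d=-s-x$ gives
\[
\bigg|\frac\pi2\mathbf 1\{s\le x\}+\int_{y_0}^\infty\re\phi_{x+iy}(s)\,dy+y_0\re\phi_{z_0}(s)\bigg|\le\pi y_0\im\phi_{z_0}(s).
\]
Integrate in $s$, once against the empirical law of the $\lambda_j(W)$ and once against $f$, and subtract. This gives
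\begin{multline*}
\frac\pi2|N_W(x)-N(x)|\le\int_{y_0}^\infty|(g-g_0)(x+iy)|\,dy\\
+(1+\pi)y_0|(g-g_0)(z_0)|+2\pi y_0|g_0(z_0)| .
\end{multline*}
By Lemma~\ref{lem:g} and $n\gamma=m$, the last two terms have expectation at most $C\kappa/\sqrt m$, and the integral has expectation at most
\[
\int_{y_0}^\infty\frac{C\kappa\,dy}{\sqrt n\,y\max(y,\sqrt\gamma)}=\frac{C\kappa(1+\log\sqrt m)}{\sqrt m}.
\]
Hence $|\ee N_W(x)-N(x)|\le C\delta$ on $[a,b]$.

Choose $a=x_0<\dots<x_m=b$ with $N(x_k)=1-k/m$. Since $N$ and $N_W$ are nonincreasing with values in $[0,1]$,
\[
\Delta\le\frac1m+C\delta+V,\qquad V:=\max_{0\le k\le m}|N_W(x_k)-\ee N_W(x_k)| .
\]
McDiarmid's inequality \cite{McD} says that a function of $m$ independent variables, each of which can change it by at most $1/m$, deviates from its mean by more than $t$ with probability at most $2e^{-2mt^2}$. By interlacing, $N_W(x_k)$ is such a function of the rows. A union bound gives
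\[
\ee V^2\le\int_0^\infty\min\{1,\,2(m+1)e^{-2mt}\}\,dt=\frac{1+\log(2m+2)}{2m}\le C\delta^2 .
\]
Finally, $\ee(\|W\|_F^2/m-1)^2=(\kappa-1)/(mn)\le C\delta^2$.
\end{proof}

\end{document}
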